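# Learning AMP Chain Graphs by Score+Search: A Correct Algorithm and a Matching Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** The subject of this paper is score+search learning of chain graphs with the Andersson-Madigan-Perlman (AMP) interpretation, for which Meek's conjecture is known to fail. We prove a substitute for the conjecture, and derive from it a greedy algorithm that is correct without faithfulness. On graphs of bounded degree, the algorithm examines $n2^{O(s)}$ neighbors per step, where $n$ is the number of nodes and $s$ bounds the size of the connectivity components of the graph sought. We also show that $2^{\Omega(s)}$ neighbors are necessary, whatever the moves are, even under faithfulness and with unlimited data. The graphs that give this lower bound can be learnt in polynomial time by a constraint based algorithm.

## 1 Introduction

This paper studies how to learn a chain graph (CG) with the AMP interpretation (Andersson et al., 2001) by moving repeatedly to a neighboring graph of higher score. For directed acyclic graphs (DAGs), this approach is justified by Meek's conjecture (Meek, 1997), which Chickering (2002) proved. It yields algorithms that are correct under the composition property (Chickering and Meek, 2002), and whose edge deletion phase examines $O(n)$ neighbors per step at bounded degree. The conjecture also holds for CGs with the Lauritzen-Wermuth-Frydenberg (LWF) interpretation, where it again yields a correct algorithm (Peña, 2011; Peña et al., 2014). For AMP CGs, Peña (2012) gave a constraint based algorithm and a five node counterexample to the conjecture. He concluded that efficient and correct score+search learning was in doubt once faithfulness is dropped.

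That counterexample rules out one set of moves, and leaves open whether another set works. We settle this question in the large sample limit. Let $s$ bound the size of the components of the CG sought.

- Meek's conjecture can be repaired by adding one operation, which reorients the edges at a single component. This gives a correct greedy algorithm with $n2^{O(\Delta s)}$ neighbors at a graph of maximum degree $\Delta$ (Theorems 1 and 2).
- Every correct neighborhood has size at least $2^{(1-\varepsilon)s}$ at some graph of bounded degree, even under faithfulness (Theorem 3). No assumption is made about the form of the moves, and no complexity assumption is used. So, for a large enough constant degree bound, a correct neighborhood of polynomial size exists iff $s=O(\log n)$.
- A search that may accept worse models, but reorients edges at no more than a quarter of the nodes per move, can be forced to visit an incorrect model or one with $\Omega(n^2)$ edges (Theorem 4).
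- The greedy first phase, started from the empty graph, can end exactly in the graph from which these searches fail (Theorem 5).

To our knowledge, no correct greedy search for AMP CGs was known, nor any lower bound of this kind. Later work has used independence tests (Peña, 2014; Javidian et al., 2020), exact constraint optimization (Sonntag et al., 2015), or conditions on the error covariances (Wang and Bhattacharyya, 2022). The last authors list score based learning as future work. Two of our ideas have precedents. Peeling off terminal parts of a graph is used by Chickering (2002) and Peña (2011), and relocating nodes in an ordering underlies permutation searches for DAGs (Solus et al., 2021; Andrews et al., 2023). Lower bounds on the size of all correct neighborhoods go back to Weiner et al. (1976), for the traveling salesman problem.

Section 2 fixes the notation and recalls some facts. Section 3 describes the algorithm, and Section 4 shows that it is correct. Section 5 contains the lower bounds. Section 6 ends with some remarks.

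## 2 Preliminaries

All graphs and distributions are over a set $V$ of $n$ nodes. Two nodes are joined by at most one edge, which is a line $A-B$ or an arrow $A\to B$. We write $|G|$ for the number of edges of $G$, and $ad_G(X)$ for the nodes outside $X$ that are adjacent to a node in $X$. The skeleton of $G$ is obtained by turning every edge into a line. Degrees refer to the skeleton.

A *chain* of $G$ is a function $t:V\to\mathbb R$ with $t(A)=t(B)$ for every line $A-B$ and $t(A)<t(B)$ for every arrow $A\to B$. We call $t(A)$ the *level* of $A$. A CG is a graph that has a chain. Its *components* are the maximal sets connected by lines.

A route is a sequence of nodes, not necessarily distinct, in which consecutive nodes are adjacent. An occurrence of $B$ in a route is *head-no-tail* if it has the form $A\to B\leftarrow C$, $A\to B-C$ or $A-B\leftarrow C$. A route is *$Z$-open* if its head-no-tail occurrences are in $Z$ and its other occurrences are not. For disjoint $X,Y,Z$, we write $X\perp_G Y\mid Z$ if no route between $X$ and $Y$ is $Z$-open. The set of these statements is $I(G)$.

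We say that $G$ is an *I map* of a CG $F$ if $I(G)\subseteq I(F)$. It is an I map of a distribution $p$ if all the statements in $I(G)$ are independences in $p$. If $p$ has no other independences, then $p$ is *faithful* to $G$. An I map $G$ of $p$ is *inclusion optimal* if no I map $F$ of $p$ has $I(G)\subsetneq I(F)$.

A triple $(A,B,C)$ of distinct nodes is *unshielded* if its middle $B$ is adjacent to its ends $A$ and $C$, and these are not adjacent. It is a *triplex* if, moreover, $B$ is head-no-tail in it. The *pattern* of a CG consists of its skeleton and its triplexes. Two CGs have the same pattern iff they have the same separations (Andersson et al., 2001, Theorem 5; Levitz et al., 2001). We then call them *equivalent*.

Given a chain $t$, we say that $B$ is *above* $A$ and $C$ if
$$t(B)\ge\max\{t(A),t(C)\}\quad\text{and}\quad t(B)>\min\{t(A),t(C)\}.$$
An unshielded triple is a triplex iff its middle is above its ends. Let $S_t(A,C)$ be the set of nodes other than $A$ and $C$ that are not above them. If $t(A)=t(C)$, these are the remaining nodes of level at most $t(A)$. Otherwise, they are the remaining nodes of level less than $\max\{t(A),t(C)\}$.

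All Gaussian distributions are regular and have mean zero. Given a chain of $G$, such a distribution is parameterized by the coefficients and the inverse residual covariance matrix of the regression of each level on the lower ones. The model $M(G)$ is obtained by setting to zero the parameter of every pair that is not adjacent in $G$. We use two known facts.

- $M(G)$ is the set of Gaussian distributions of which $G$ is an I map (Andersson et al., 2001, Section 5; Levitz et al., 2001, Theorem 4.1).
- Some member of $M(G)$ is faithful to $G$ (Levitz et al., 2001, Theorem 6.1). Since partial covariances are rational functions of the parameters, the faithful members are dense in $M(G)$.

The next three lemmas are standard in substance. We state them in the form that we need.

**Lemma 1.** *Let $t$ be a chain of $G$. Then $G$ is an I map of $F$ iff $A\perp_F C\mid S_t(A,C)$ for all $A$ and $C$ that are not adjacent in $G$.*

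*Proof.* Take a Gaussian $p$ faithful to $F$. Then $G$ is an I map of $F$ iff $p\in M(G)$. The parameter of the pair $A,C$ vanishes iff $A$ and $C$ are independent in $p$ given $S_t(A,C)$. ∎

**Lemma 2.** *Let $G$ be an I map of $F$. Then every adjacency of $F$ is in $G$, and a triple that is unshielded in both graphs is a triplex in both or in neither. In particular, $|G|>|F|$ unless $G$ and $F$ are equivalent.*

*Proof.* Apply Lemma 1. An edge of $F$ is an open route, which gives the first claim. An unshielded triple $(A,B,C)$ is a triplex in $G$ iff $B\notin S_t(A,C)$. If its status in $F$ were different, it would be an $S_t(A,C)$-open route in $F$. ∎

A set $T$ is *terminal* in $F$ if every edge between $V\setminus T$ and $T$ is an arrow into $T$.

**Lemma 3.** *Let $T$ be terminal in $F$ and disjoint from $Z$. Then a $Z$-open route between two nodes outside $T$ does not visit $T$.*

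*Proof.* A maximal run of nodes of $T$ in the route is bounded by two arrows that point into it. Take the last forward arrow whose head is in the run. Its head is head-no-tail and is not in $Z$. ∎

The *Markov network* of $p$ is the undirected graph that joins two nodes iff they are dependent given all the others. It is an I map of $p$ if $p$ satisfies the intersection property (Lauritzen, 1996), as it does when it is faithful to a CG $F$. In that case, two nodes are joined iff $F$ has a route between them whose inner nodes are all head-no-tail. Such a route has at most two inner nodes.

Finally, a score is *consistent* for $p$ if it prefers every I map of $p$ to every other CG, and prefers the one with fewer edges among two I maps. For Gaussian $p$, the BIC score has this property with probability tending to one, because $M(G)$ is a smooth model of dimension $n+|G|$ (Haughton, 1988; Drton and Eichler, 2006).

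## 3 The Algorithm

The algorithm appears in Table 1. It starts from an I map of $p$ and removes one edge per step. A step may also turn a set $Z$ into a single level, with a chosen set $X$ of children. Specifically, a *move* from a CG $H$ consists of

- a nonempty set $Z$ of at most $s$ nodes that is connected in the skeleton of $H$,
- a set $X\subseteq ad_H(Z)$,
- an edge of $H$ with ends $A$ and $B$, where $B\in Z\cup ad_H(Z)$, and
- a set $Y\subseteq ad_H(A)\cap ad_H(B)$.

The move deletes the edge from the skeleton. It then classifies each unshielded triple of the new skeleton by the first rule in Table 2 that applies. If some CG has the resulting pattern, one such CG is put in the neighborhood $N_s(H)$. Up to equivalence, $N_s(H)$ depends only on the pattern of $H$.

**Table 1: The algorithm.**

| | |
|---|---|
| | Input: A consistent score for $p$, an I map $H$ of $p$, and an integer $s$. |
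| | Output: A CG with the properties in Theorem 2. |
| 1 | While some $G\in N_s(H)$ scores higher than $H$ |
| 2 | $\quad$ Set $H=G$ |
| 3 | Return $H$ |

**Table 2: The rules P1-P4.**

| | If the unshielded triple has | then it is a triplex |
|---|---|---|
| P1 | ends $A$ and $B$ | iff its middle is in $Y$ |
| P2 | its middle in $Z$ | iff no end is in $X$ and some end is outside $Z$ |
| P3 | an end in $Z$ and its middle outside $X$ | in no case |
| P4 | none of the above | iff it is a triplex in $H$ |

A CG with a given pattern can be found in polynomial time if one exists. It suffices to run the orientation phase of Peña (2012, 2014), which consults the data only to learn which unshielded triples are triplexes, and to check its output.

If $H$ has maximum degree $\Delta\ge2$, then there are at most $n\Delta^{2s}$ choices of $Z$. For each, there are at most $2^{\Delta s}$ choices of $X$, $\Delta(\Delta+1)s$ of the edge, and $2^\Delta$ of $Y$. Therefore,
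$$|N_s(H)|\le n2^{O(\Delta s)}.$$

The complete graph is always a valid input. Under the intersection property, a better input is the Markov network. It is found by comparing the score of the complete graph with the scores of its $\binom n2$ single edge deletions. If $p$ is faithful to a CG of bounded degree, then its Markov network has bounded degree too.

## 4 Correctness of the Algorithm

In this section, $F$ is a CG and $H$ is an I map of $F$. An edge of $H$ is *surplus* if its ends are not adjacent in $F$. The idea of the proof is to install the components of $F$ in $H$, starting from the last one, until some edge can be deleted.

A set $D$ is *settled* in $H$ if it is terminal in $F$, and the edges with an end in $D$ are the same in $H$ and $F$, including their orientations. The empty set is settled.

Let $D\ne V$ be settled. Let $Z$ be a component of $F$ of highest level outside $D$, in some chain of $F$. Then $T=Z\cup D$ is terminal in $F$. Let $H^Z$ be obtained from $H$ by turning the edges inside $Z$ into lines, and the edges between $V\setminus T$ and $Z$ into arrows into $Z$.

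Fix a chain $t$ of $H$. We obtain a chain $t'$ of $H^Z$ by keeping $t$ on $V\setminus T$, placing $Z$ on one higher level, and placing $D$ still higher, ordered as in a chain of $F$.

**Lemma 4.** *$H^Z$ is an I map of $F$. It remains one after deleting either*

*(a) a surplus edge with an end in $Z$, or*

*(b) an edge with ends $A,B\notin T$ such that $A\perp_F B\mid S_t(A,B)\setminus T$.*

*Proof.* Let $A$ and $B$ be non-adjacent in $H$, or be the ends of the deleted edge. By Lemma 1, we have to show that $A\perp_F B\mid S_{t'}(A,B)$.

**Case 1.** $A$ or $B$ is in $T$. Then $A$ and $B$ are not adjacent in $F$. Moreover, $F$ has a chain that agrees with $t'$ on $T$ and places all the other nodes lower. This chain gives the same set $S_{t'}(A,B)$. So the separation follows from Lemma 1 with $G=F$.

**Case 2.** Neither is in $T$. Then $S_{t'}(A,B)=S_t(A,B)\setminus T$. For the deleted edge, the separation is assumed. Otherwise, an open route would avoid $T$ by Lemma 3. It would therefore be $S_t(A,B)$-open too, which contradicts Lemma 1 for $H$. ∎

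The next lemma is the main step. It says that an edge becomes removable as soon as the reorientation changes the model.

**Lemma 5.** *Assume that no surplus edge has an end in $Z$, and that $H^Z$ is not equivalent to $H$. Then there is an edge as in Lemma 4(b) with $B\in ad_H(Z)$.*

*Proof.* No surplus edge has an end in $T$. Hence:

$(*)$ A node outside $T$ that is adjacent in $H$ to a node $C\in Z$ is a parent of $C$ in $F$.

The graphs $H$ and $H^Z$ disagree on some unshielded triple. One of its edges has been reoriented, and so has an end in $Z$. One of its edges is surplus by Lemmas 2 and 4, and so has no end in $T$. Thus, the triple is $(A,B,C)$ with $A,B\notin T$ and $C\in Z$. It is not a triplex in $H^Z$, which has $B\to C$. So it is a triplex in $H$.

Among all the triplexes $(A,B,C)$ of $H$ with $A,B\notin T$ and $C\in Z$, choose one with $t(B)$ minimal. We claim that $A\perp_F B\mid S_t(A,B)\setminus T$.

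Suppose instead that $F$ has an open route $\rho$ from $A$ to $B$. We may assume that $A$ and $B$ occur only at its ends. By Lemma 3, $\rho$ avoids $T$. Since $t(A)\le t(B)$, the definition of $S_t(A,B)$ gives the following.

1. The head-no-tail nodes of $\rho$ have level at most $t(B)$, and less than $t(B)$ if $t(A)<t(B)$.
2. The other inner nodes of $\rho$ have level at least $t(B)$, and are strictly higher than every head-no-tail node.

Extend $\rho$ with the arrow $B\to C$, which is in $F$ by $(*)$. By Lemma 1, the extended route is not $S_t(A,C)$-open. Its inner nodes that are not head-no-tail have level at least $t(B)$, so they are outside $S_t(A,C)$, as $B$ is. Hence, some head-no-tail node is above $A$ and $C$.

Let $k$ be the highest level of a head-no-tail node of $\rho$. Let $B_1,\dots,B_r$ be the head-no-tail occurrences of level $k$, in order from $A$. They are all above $A$ and $C$. We show that $t(A)<k<t(B)$, and that $B_1$ is adjacent to $C$ in $H$.

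**Case 1.** $t(C)=k$. Then $t(A)<k\le t(B)$, and so $k<t(B)$ by 1. Consider the part of the extended route from the last occurrence of the node $B_1$ to $C$. Its head-no-tail nodes have level at most $k$, and its other inner nodes have level greater than $k$. So it is $S_t(B_1,C)$-open, and $B_1$ is adjacent to $C$ in $H$ by Lemma 1.

**Case 2.** $t(C)<k$. Put $B_{r+1}=B$, which is a parent of $C$ in $F$. Suppose that $B_{j+1}$ is a parent of $C$ in $F$. Follow $\rho$ from $B_j$ to $B_{j+1}$, and then take the arrow $B_{j+1}\to C$. The head-no-tail nodes of this route have level less than $k$, and its other inner nodes have level at least $k$. So it is $S_t(B_j,C)$-open. By Lemma 1 and $(*)$, $B_j$ is a parent of $C$ in $F$. By induction, so is $B_1$.

If $t(A)=k$, one more step of this argument, with $A$ in the place of $B_j$, would make $A$ adjacent to $C$ in $H$. Hence $t(A)<k$, and again $k<t(B)$ by 1.

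In both cases, the part of $\rho$ from $A$ to $B_1$ has its head-no-tail nodes at levels less than $k$, and its other inner nodes at levels greater than $k$. So it is $S_t(A,B_1)$-open, and $A$ is adjacent to $B_1$ in $H$. Then $(A,B_1,C)$ is a triplex of $H$ with $B_1\notin T$ and $t(B_1)<t(B)$. This contradicts the choice of $B$. ∎

We can now prove our substitute for Meek's conjecture.

**Theorem 1.** *Let the components of $F$ have at most $s$ nodes, and let $I(H)\subsetneq I(F)$. Then one can obtain an I map of $F$ by replacing $H$ with an equivalent CG, reorienting edges with an end in a single component of $F$, and deleting one edge. Up to equivalence, this I map is in $N_s(H)$.*

*Proof.* Replace $H$ with an equivalent CG that has a settled set $D$ of the largest possible size. Then $D\neq V$. Choose $Z$ as above. It is connected in the skeleton of $H$ by Lemma 2.

If a surplus edge has an end in $Z$, delete it from $H^Z$. Otherwise, $Z\cup D$ is settled in $H^Z$. So $H^Z$ is not equivalent to $H$, and we delete from $H^Z$ the edge given by Lemma 5. Either way, the result $G$ is an I map of $F$ by Lemma 4.

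Let $A$ and $B$ be the ends of the deleted edge. Let $X=ad_H(Z)\cap D$, and let $Y$ be the set of middles of the triplexes of $G$ with ends $A$ and $B$. Then P1 is right by the choice of $Y$. The rules P2 and P3 are right because, in $G$, the nodes in $X$ are children of $Z$ and the other adjacents of $Z$ are parents. The triples left to P4 contain no reoriented edge. So this move produces the pattern of $G$. ∎

**Theorem 2.** *For any distribution $p$, the algorithm returns an I map $H$ of $p$ such that no I map $F$ of $p$ with components of at most $s$ nodes has $I(H)\subsetneq I(F)$. In particular:*

*(a) If $s=n$, then $H$ is inclusion optimal.*

*(b) If $p$ is faithful to a CG with components of at most $s$ nodes, then $H$ is equivalent to it.*

*If the input has maximum degree $\Delta$, the algorithm evaluates $n^22^{O(\Delta s)}$ scores.*

*Proof.* A neighbor has one edge less than the current graph, so it scores higher iff it is an I map of $p$. If a graph $F$ as in the statement existed at line 3, Theorem 1 would give such a neighbor. There are at most $\Delta n/2$ steps, and the degrees never increase. ∎

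## 5 Optimality of the Algorithm

In this section, we show that the exponential dependence on $s$ is unavoidable. We construct $2^m$ sparse CGs with the same Markov network, in such a way that any improvement on that network nearly identifies the true CG.

Fix an even number $d\ge10^5$. For every large $m$, there is a $d$-regular graph $\Gamma$ on $\{1,\dots,m\}$ with no cycle of length three or four, all of whose eigenvalues but the largest are at most $2\sqrt d$ in absolute value. Indeed, a random $d$-regular graph has the first property with probability bounded away from zero (Bollobás, 1980), and the second with probability tending to one (Friedman, 2008).

Let $d_X(i)$ be the number of neighbors of $i$ in a set $X$ of vertices. We use three properties of $\Gamma$.

- E1: $\sum_i\,(d_X(i)-d|X|/m)^2\le4d|X|$.
- E2: If $|X|\le m/2$, then at least $0.45\,d|X|$ edges leave $X$.
- E3: If $|X|\ge3m/100$, then the subgraph induced by $X$ has a connected component $X'$ such that fewer than $m/100$ vertices of $\Gamma$ are neither in $X'$ nor adjacent to it.

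E1 is a standard consequence of the eigenvalue bound (Alon and Spencer, 2016, Section 9.2). With the Cauchy-Schwarz inequality, it gives $\sum_{i\in X}d_X(i)\le(d/2+2\sqrt d)|X|$ when $|X|\le m/2$, and hence E2. It also shows that two disjoint sets with no edge between them have sizes with product at most $4m^2/d<(m/100)^2$. If all the components in E3 had fewer than $m/100$ vertices, they could be grouped into two sets that violate this bound. So one has at least $m/100$ vertices, and E3 follows from the same bound.

Let $n\ge2m$, and fix $m$ disjoint pairs of nodes. Let $\sigma$ be any of the $2^m$ ways of naming one node of the $i$-th pair $U_i$ and the other $L_i$. Write $U$ and $L$ for the two resulting sets. The CG $F_\sigma$ has the edges
$$U_i\to L_i\ \text{ for all } i,\qquad U_i-U_j\ \text{ and }\ L_i-L_j\ \text{ for all edges } ij \text{ of }\Gamma .$$
The other nodes are isolated. Thus, $F_\sigma$ has maximum degree $d+1$, and its largest components have $m$ nodes.

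Let $H^*$ be the undirected graph that joins two nodes iff they are in the same pair or in pairs that are adjacent in $\Gamma$. It has maximum degree $2d+1$, and it does not depend on $\sigma$. Its adjacencies are those of $F_\sigma$ together with the $dm$ *cross edges* $U_i-L_j$, where $ij$ is an edge of $\Gamma$.

Apart from single edges, the routes of $F_\sigma$ between distinct nodes whose inner nodes are all head-no-tail are $U_i\to L_i-L_j$ and $U_i\to L_i-L_j\leftarrow U_j$. So $H^*$ is the Markov network of every distribution faithful to $F_\sigma$. In particular, it is an I map of every $F_\sigma$.

We start by showing that it is costly to spread a copy of $\Gamma$ over several levels.

**Lemma 6.** *Let $t$ be a real function on the vertices of $\Gamma$, let $\mu$ be a median of its values, and let $R=\{i:t(i)\ne\mu\}$. Then at least $d^2|R|/60$ paths of length two in $\Gamma$ have their middle above their ends.*

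*Proof.* Let $X=\{i:t(i)<\mu\}$ and $Y=\{i:t(i)>\mu\}$. Both have at most $m/2$ vertices.

**Case 1.** $|Y|\ge|X|$. A vertex of $Y$ is above any two of its neighbors outside $Y$. By E2 and convexity, this gives at least $|Y|\,(0.45d)(0.45d-1)/2\ge d^2|Y|/10$ paths.

**Case 2.** $|X|>|Y|$. Call $j$ crowded if $d_Y(j)>3d/4$. By E1, there are at most $64|Y|/d$ crowded vertices, and so they meet at most $64|Y|$ edges. By E2, at least $(0.45d-64)|X|$ edges $ij$ have $i\in X$, $j\notin X$ and $j$ not crowded. For each of them, $j$ has at least $d/4-1$ further neighbors $k\notin Y$, and $j$ is above $i$ and $k$. Every path is counted at most twice. This gives at least
$$\tfrac12(0.45d-64)(d/4-1)|X|\ge d^2|X|/30$$
paths. ∎

From now on, we fix one chain for every CG $G$, independently of $\sigma$. Given $\sigma$, let $\mu_U$ and $\mu_L$ be the smallest medians of this chain on $U$ and on $L$. A *stray* is a node of $U$ not at level $\mu_U$, or a node of $L$ not at level $\mu_L$. We call $G$ *merged* if $\mu_U=\mu_L$, and *split* otherwise. Note that $H^*$ is merged and $F_\sigma$ is split.

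**Lemma 7.** *Let $G$ be an I map of $F_\sigma$ with $|G|\le|H^*|+r$, where $0\le r\le m$.*

*(a) If $G$ is merged, then $|G|\ge|H^*|$, and $G$ differs from $H^*$ on at most $3r$ pairs of nodes.*

*(b) If $G$ is split, then it has at most $61m/d$ strays.*

*Proof.* Let $R$ be the set of strays. Call an edge of $G$ *foreign* if its ends are not adjacent in $H^*$. Apply Lemma 6 to $U$ and to $L$. Each path obtained is an unshielded triple of $F_\sigma$ that is not a triplex. By Lemma 2, its ends must be adjacent in $G$. Since $\Gamma$ has no cycle of length three or four, these edges are foreign and distinct. So $G$ has at least $d^2|R|/60$ foreign edges, besides all the adjacencies of $F_\sigma$. It follows that $d^2|R|/60\le dm+r$, which proves (b).

Now let $G$ be merged. For an edge $ij$ of $\Gamma$, the triple $(U_i,L_i,L_j)$ is a triplex in $F_\sigma$. If it contains no stray, then its nodes are on one level in $G$, and so $U_i$ and $L_j$ are adjacent in $G$ by Lemma 2. Hence, $G$ lacks at most $2d|R|$ cross edges, and
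$$r\ge|G|-|H^*|\ge(d^2/60-2d)|R|\ge d^2|R|/100 .$$
So $G$ lacks at most $r/2$ adjacencies of $H^*$, and it has at most $3r/2$ foreign edges. An edge of $H^*$ that is an arrow in $G$ has a stray end, and there are at most $(2d+1)|R|\le r$ such edges. ∎

A *neighborhood* is any function $N$ that assigns to each CG a set of CGs. It need not be local or efficiently computable, but it does not depend on the data. Searches over equivalence classes are included, by choosing a representative of each class.

**Theorem 3.** *For every $\varepsilon>0$ there is a $d$ such that the following holds for all large $m$, all $n\ge2m$ and all integers $0\le r\le m$. Let $N$ be a neighborhood with $|N(G)|\le\nu$ for every $G$ that differs from $H^*$ on at most $3r$ pairs. Then, for all but a fraction*
$$\nu\,n^{7r}\,2^{-(1-\varepsilon)m}$$
*of the choices of $\sigma$, no sequence of $N$-moves that starts at $H^*$ and consists of I maps of $F_\sigma$ with at most $|H^*|+r$ edges reaches a graph with fewer edges than $H^*$.*

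*Proof.* Call $G$ an *exit* for $\sigma$ if it is a split I map of $F_\sigma$ with at most $|H^*|+m$ edges. We first bound the number of $\sigma$ for which a given $G$ is an exit.

By Lemma 7(b), $\mu_U$ and $\mu_L$ must be the two levels of $G$ that hold the most paired nodes. Choose which of them is $\mu_U$. In each pair, guess that $U_i$ is the node at that level if there is exactly one, and guess arbitrarily otherwise. The guess is right in every pair without a stray. So $G$ is an exit for at most
$$2\sum_{j\le61m/d}\binom mj\le2^{\varepsilon m}$$
choices of $\sigma$, provided that $d$ and then $m$ are large enough.

Let $W$ be the set of CGs that differ from $H^*$ on at most $3r$ pairs. It does not depend on $\sigma$, and $|W|\le(2n^2)^{3r}\le n^{7r}$. Hence, for all but $\nu n^{7r}2^{\varepsilon m}$ choices of $\sigma$, no neighbor of a member of $W$ is an exit. For such a $\sigma$, induction and Lemma 7(a) show that every graph in the sequence is merged, is in $W$, and has at least $|H^*|$ edges. ∎

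Call a neighborhood *correct for $s$* if, for every CG $F$ with components of at most $s$ nodes and every I map $H$ of $F$, some sequence of moves leads from $H$ to a CG equivalent to $F$ through I maps with at most $|H|$ edges. This is a weak requirement. It holds for any search that recovers $F$ from every I map without ever lowering a consistent score.

**Corollary 1.** *Let $\varepsilon>0$, and let $\Delta$ be a large enough constant. For all large $s\le n/2$, every neighborhood that is correct for $s$ has size at least $2^{(1-\varepsilon)s}$ at some CG of maximum degree at most $\Delta$. The neighborhood $N_s$ is correct for $s$ and has size $n2^{O(s)}$ at all such CGs. Thus, polynomial size is achievable iff $s=O(\log n)$.*

*Proof.* Apply Theorem 3 with $m=s$ and $r=0$, and Theorem 1. A neighborhood that is correct for some $s>n/2$ is also correct for $\lfloor n/2\rfloor$. ∎

Random proposals do not help. If a neighbor of $H^*$ is drawn from any distribution that does not depend on the data, then averaging the count above gives a $\sigma$ for which the draw is an exit with probability at most $2^{-(1-\varepsilon)m}$. Every other draw is $H^*$ itself or scores strictly lower.

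Theorem 3 with $r>0$ covers searches that accept a moderate loss, up to a small multiple of $m/\log n$ edges. For local moves, the loss needed is much larger. The next result applies however the moves are chosen, even if the search has memory and inspects the data.

Call a step from $G$ to $G'$ *local* if the two graphs are equivalent, or if some set of at most $m/2$ nodes meets every edge that is present in both but oriented differently. A local step may add and delete any number of edges.

**Theorem 4.** *Every sequence of I maps of $F_\sigma$ that leads by local steps from $H^*$ to a graph with fewer edges contains a graph with at least $m^2/2000$ edges.*

*Proof.* Assume that all the graphs in the sequence have fewer than $m^2/2000$ edges. We first show that each has fewer than $m/10$ strays in $U$. The same argument applies to $L$.

Otherwise, the chain divides $U$ into a lower part and a strictly higher part, each with at least $m/20$ nodes. Apply E3 to the higher part. It has a connected subset $X'$ that is adjacent to more than $m/25$ nodes of the lower part. Any two of these nodes, $A$ and $C$, are joined in $F_\sigma$ by a route of lines with inner nodes in $X'$. This route is $S_t(A,C)$-open. By Lemma 1, these nodes are pairwise adjacent. This gives at least $m^2/2000$ edges, a contradiction.

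The first graph in the sequence is merged, and the last is split by Lemma 7(a). So some step goes from a merged $G$ to a split $G'$. More than $3m/5$ pairs contain no stray of either graph. In each of them, the edge between $U_i$ and $L_i$ is a line in $G$ and an arrow in $G'$. These edges are disjoint. Since the step is local, $G$ and $G'$ must be equivalent.

By E3, the indices of these pairs include a connected set $J$ of at least $m/2$ vertices of $\Gamma$. Assume that $\mu_U<\mu_L$ in $G'$, the other case being symmetric. Let $i,j,k\in J$, with $jk$ an edge of $\Gamma$. If $U_i$ is adjacent to $L_j$, then it is adjacent to $L_k$, because otherwise $(U_i,L_j,L_k)$ would be a triplex in $G'$ but not in $G$. Starting from $j=i$, we find that $U_i$ is adjacent to $L_k$ for all $i,k\in J$. So $|G|\ge m^2/4$, a contradiction. ∎

One might hope that a search started from the empty graph never meets $H^*$. We finish by showing that the usual greedy first phase can end there.

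For a Gaussian $p$, let $KL(p,G)$ be the minimum over $q\in M(G)$ of the Kullback-Leibler divergence $KL(p\,\|\,q)$. An *extension* of $G$ is a CG obtained by adding one edge to a CG equivalent to $G$. The *greedy first phase* starts from the empty graph. It moves to an extension that minimizes $KL(p,\cdot)$, for as long as this lowers the divergence. This is the large sample form of the first phase of greedy equivalence search with BIC.

**Theorem 5.** *Let $n=2m$. For every $\sigma$, there is a nonempty open subset of $M(F_\sigma)$ such that the greedy first phase ends at $H^*$ for every faithful $p$ in it.*

*Proof.* We use two preliminary observations.

First, $KL(\cdot,G)$ is continuous and vanishes exactly on $M(G)$. This holds because $M(G)$ is closed among the regular Gaussians, and $KL(p\,\|\,q)$ tends to infinity as $q$ leaves all compact sets, locally uniformly in $p$.

Second, let $G^\circ$ consist of the lines of $F_\sigma$. Then an undirected graph $G$ with $G^\circ\subseteq G\subseteq H^*$ is equivalent to no other CG. Indeed, an equivalent CG has no triplex. By Lemma 6, it has $U$ on one level and $L$ on one level. If it had an arrow, the tail would be adjacent to every neighbor of the head in the head's copy of $\Gamma$, and so on to that whole copy. This exceeds the degree of $H^*$.

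**Stage 1: The search builds $G^\circ$.** Assume that the vertices 1 and 2 are adjacent in $\Gamma$. List the edges of $G^\circ$, with those in $U$ first and $L_1-L_2$ next. Let $G_k$ consist of the first $k$ edges. Let $p_0$ be the standard Gaussian, and let $O_0$ be a small open set of Gaussians around it, to be specified in Stage 3.

Given an open set $O_{k-1}$ that contains $p_{k-1}\in M(G_{k-1})$, choose $p_k\in O_{k-1}$ faithful to $G_k$. By Lemma 2, $KL(p_k,\cdot)$ is positive at $G_{k-1}$ and at every extension of it that is not equivalent to $G_k$. It is zero at $G_k$. So there is an open set $O_k$, with $p_k\in O_k\subseteq O_{k-1}$, on which the $k$-th step leads to $G_k$ up to equivalence. While the edges in $U$ are being added, we leave the nodes in $L$ independent and standard.

Let $p^\circ$ and $O$ be the last distribution and the last open set. We restrict one of the choices further in Stage 2.

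**Stage 2: The search joins $U$ and $L$ by a line.** Let $\Sigma_U$ and $\Sigma_L$ be the covariance matrices of $U$ and $L$ in $p^\circ$, with inverses $K_U$ and $K_L$. Let $\Lambda=\mathrm{diag}(1,\tau,0,\dots,0)$, where $\tau=\pm1$ has the sign opposite to that of $(\Sigma_U)_{12}$. This entry is nonzero by faithfulness. Let $p^{(b)}\in M(F_\sigma)$ be the distribution of $(U,L+b\Lambda U)$ when $(U,L)$ follows $p^\circ$.

As $b\to0$, the divergence from $p^{(b)}$ to a smooth model through $p^\circ$ is $b^2/2$ times the squared Fisher distance from the direction of $p^{(b)}$ to the tangent space of the model, up to $o(b^2)$. At $p^\circ$, changes of $\Sigma_U$ and $\Sigma_L$ are orthogonal to changes of $\mathrm{Cov}(L,U)$. On the latter, the inner product is
$$\langle\Phi,\Psi\rangle=\mathrm{tr}(K_L\Phi K_U\Psi^{T}).$$

The direction of $p^{(b)}$ is $\Phi=\Lambda\Sigma_U$. Let $E$ be the matrix with a one in position $(i,j)$ and zeros elsewhere. Adding $U_j\to L_i$, $U_j-L_i$ or $U_j\leftarrow L_i$ to $G^\circ$ adds the tangent direction $\Psi=E\Sigma_U$, $\Sigma_LE\Sigma_U$ or $\Sigma_LE$, respectively. This lowers the divergence by $gb^2/2+o(b^2)$, where the *gain* $g=\langle\Phi,\Psi\rangle^2/\langle\Psi,\Psi\rangle$ is, respectively,
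$$\frac{(K_L\Lambda\Sigma_U)_{ij}^2}{(K_L)_{ii}(\Sigma_U)_{jj}},\qquad\frac{(\Lambda\Sigma_U)_{ij}^2}{(\Sigma_L)_{ii}(\Sigma_U)_{jj}},\qquad\frac{\Lambda_{ij}^2}{(\Sigma_L)_{ii}(K_U)_{jj}} .$$
An edge inside $U$ or inside $L$ has gain zero.

Evaluate these expressions at the point of Stage 1 where $U$ has just been completed, so that $K_L$ is the identity. They vanish unless $i\in\{1,2\}$. For such an $i$, the edges $U_i\to L_i$ and $U_i-L_i$ have gain $(\Sigma_U)_{ii}$. Every other edge at $L_i$ has a smaller gain, because $(\Sigma_U)_{ij}^2<(\Sigma_U)_{ii}(\Sigma_U)_{jj}$ for $j\ne i$, and $1/(K_U)_{ii}<(\Sigma_U)_{ii}$.

Now add $L_1-L_2$ by setting $(K_L)_{12}=\eta>0$. The gains of $U_i\to L_i$ and $U_i-L_i$ become, respectively,
$$\frac{\big((\Sigma_U)_{ii}-\eta\,|(\Sigma_U)_{12}|\big)^2}{(\Sigma_U)_{ii}}\qquad\text{and}\qquad(1-\eta^2)(\Sigma_U)_{ii}.$$
The arrow loses a term of order $\eta$, and the line only one of order $\eta^2$. So, for small $\eta$, only $U_1-L_1$ or $U_2-L_2$ can attain the largest gain. This is an open condition. We make this choice in Stage 1, and shrink the corresponding $O_k$ so that the condition holds throughout it. It then holds at $p^\circ$.

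Consequently, for a small $b>0$, there is an open set $O'$ with $p^{(b)}\in O'\subseteq O$ on which the step after $G^\circ$ adds one of these two lines. The set in the theorem is $O'\cap M(F_\sigma)$.

**Stage 3: The search completes $H^*$.** Let $p\in O'$ be faithful to $F_\sigma$. Assume that the current graph $G$ is undirected and connected, with $G^\circ\subset G\subsetneq H^*$. By the second observation, every extension adds a line to $G$.

Let $q$ be the minimizer in $M(G)$. Write $\Sigma_p,\Sigma_q$ for the covariance matrices and $K_p,K_q$ for their inverses. Let
$$\delta=\Sigma_p-\Sigma_q=\Sigma_p(K_q-K_p)\Sigma_q .$$
By the optimality of $q$, the matrix $\delta$ vanishes on the diagonal and on the edges of $G$. The matrix $K_q-K_p$ is nonzero, and it vanishes on the pairs that are not adjacent in $H^*$. Let $\kappa$ be its largest absolute entry.

The standard Gaussian is in every model. So, by taking $O_0$ small, we can make $p$ and its minimizers in all the models as close to the standard Gaussian as we wish. Then each entry of $\delta$ is within $\kappa/10$ of the corresponding entry of $K_q-K_p$. It follows that $|\delta_{AB}|\ge0.9\kappa$ for some edge of $H^*$ that is missing from $G$, whereas $|\delta_{AB}|\le0.1\kappa$ for every pair that is not adjacent in $H^*$.

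As a function of the inverse covariance matrix $K$, the divergence is $\frac12\mathrm{tr}(K\Sigma_p)-\frac12\log\det K$ plus a constant. At $K_q$, its derivative in the off-diagonal parameter $K_{AB}$ is $\delta_{AB}$. Near the identity, its Hessian is within a factor two of the quadratic form $\Theta\mapsto\frac12\mathrm{tr}(\Theta^2)$. Hence, for small $O_0$, adding $A-B$ lowers the divergence by an amount between $\delta_{AB}^2/4$ and $\delta_{AB}^2$.

So some missing edge of $H^*$ lowers the divergence by at least $0.2\kappa^2$, and every edge outside $H^*$ lowers it by at most $0.01\kappa^2$. The search therefore adds an edge of $H^*$. It continues until it reaches $H^*$, where the divergence is zero. ∎

## 6 Discussion

We have determined, up to a factor $n$ and the constant in the exponent, how large a neighborhood must be for score+search learning of bounded degree AMP CGs to be correct. By Theorems 3 and 5, the usual two phase scheme cannot be made correct by redesigning its second phase, unless that phase has exponentially many neighbors. In contrast, the constraint based algorithm of Peña (2012) recovers every $F_\sigma$ with polynomially many tests, because its degree is bounded. The obstacle is therefore specific to the search, and it is present even under faithfulness.

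For DAGs and LWF CGs, Meek's conjecture gives a sequence of single edge deletions along which the independence models increase. Theorem 1 only guarantees that every graph in the sequence is an I map, which is all that a consistent score needs. This weakening is necessary. Suppose that $I(H^*)\subseteq I(G)\subseteq I(F_\sigma)$. Then $G$ has no foreign edge, and hence no stray. If it is merged, it equals $H^*$ by Lemma 7. If it is split, a cross edge would be an arrow, and would form with some line a triplex whose ends are not adjacent in $H^*$. This contradicts Lemma 2, so $G$ is equivalent to $F_\sigma$. Thus, no model lies strictly between $H^*$ and $F_\sigma$, although they differ by $dm$ edges.

Theorem 3 also holds for multivariate regression CGs, in which lines are read as bidirected edges. These are maximal ancestral graphs, so Lemma 2 holds with colliders in the place of triplexes (Richardson and Spirtes, 2002). An unshielded triple is now a collider iff neither end is higher than its middle. The graph $H^*$ is an I map of $F_\sigma$, being the covariance graph of a faithful Gaussian. In the proof of Lemma 7, apply Lemma 6 to $-t$, and use the non-collider $(U_i,U_j,L_j)$ instead of the triplex $(U_i,L_i,L_j)$. The rest is unchanged.

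Our results concern the large sample limit and scores that penalize the number of edges, and they count score evaluations rather than the cost of fitting a model. The lower bounds do not cover moves that are both non-local and built from the data. We have made no attempt to reduce the constant $d$, and the smallest degree at which exponential neighborhoods become necessary remains open.
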